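\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\pE}{\mathop{\tilde{\mathbb{E}}}}
\newcommand{\avg}{\mathop{\mathrm{avg}}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{av}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\step}[2]{\medskip\noindent{\sc Step #1:} {\em #2}}

\title{Learning Reversible Deep Belief Nets\\ without Random Weights}
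\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time algorithm that learns a deep sigmoid belief net from samples of its bottom layer, with no randomness or sparsity assumption on the weights. It suffices that the nodes are not saturated, the weight matrices are well conditioned, and the net is reversible, meaning that each hidden layer is determined with high probability by the layer below it. The algorithm learns {\em every} such net, whatever its depth. It recovers the weights to inverse polynomial accuracy, and the value of every hidden node in every sample exactly. The top layer may have an arbitrary distribution with some noise added.

The algorithm is layerwise, but it does not need the nodes of a hidden layer to be nearly uncorrelated. Its main component is a sum-of-squares procedure that recovers correlated $\pm1$ variables from an unknown linear image under adversarial perturbation. The number of wrong signs is proportional to the squared size of the perturbation. For sigmoid nets, this answers the question of Arora, Bhaskara, Ge and Ma on layerwise learning without random wiring.
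\end{abstract}

\section{Introduction}

Which deep generative nets can be learnt one layer at a time? Neal's sigmoid belief nets~\cite{Nea92} became the deep belief nets of Hinton, Osindero and Teh~\cite{HOT06}, which came with an appealing recipe: learn the bottom layer, use it to infer the hidden layer above, and treat the inferred values as new data. The recipe cannot always work. Deep nets simulate circuits, and distributions generated by circuits are cryptographically hard to learn~\cite{KMRRSS94}. For some generative models there is evidence of hardness with just one hidden layer~\cite{BKMM18,CLL22}. The hope has been that this hardness disappears for {\em reversible} nets, in which each hidden layer can be inferred from the one below it.

Arora, Bhaskara, Ge and Ma~\cite{ABGM14} turned this hope into a theorem for threshold nets with sparse activations and sparse random wiring. Their learner detects nodes with a common parent through correlations. It therefore needs the parents themselves to be weakly correlated, and the random wiring of the higher layers guarantees this. They closed by asking for layerwise guarantees under weaker assumptions. The obstacle is a basic one, since the purpose of the higher layers is to create dependence in the layers below.

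This paper removes both randomness and sparsity for sigmoid belief nets. We assume that the input to each node lies in a bounded range and that each weight matrix has bounded condition number. Under these assumptions {\em every reversible net can be learnt in polynomial time} (Theorem~\ref{thm:main} and Corollary~\ref{cor:rev}). The wiring may be dense, sparse or convolutional, and an adversary may choose the weights. The exponent of the running time is an absolute constant, independent of the depth and of the condition number.

The proof establishes three facts of separate interest.
(a) For these nets, reversibility is equivalent, up to constants, to a condition that can be read off the weights: the least singular value of each matrix is at least of order $\sqrt{\log n}$, where $n$ is the number of nodes (Sections~\ref{sec:encoder} and~\ref{sec:lower}).
(b) One layer can be learnt with no knowledge of what lies above it. The only property of the hidden layer that we use is that each node has some noise of its own (Section~\ref{sec:single}).
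(c) Noisy sign vectors with otherwise arbitrary dependence can be recovered from an unknown linear image, with optimal dependence on the size of an adversarial perturbation (Theorem~\ref{thm:sign}).

The result has limits. The noiseless, equal-width nets of~\cite{ABGM14} are not a special case of ours. A reversible net with unsaturated nodes must widen by a logarithmic factor at each layer, so its depth is $O(\log n/\log\log n)$; we cover depths up to this order. Finally, our polynomial is large.

\medskip
\noindent{\bf Context.}
Earlier guarantees for multilayer generative models rely on special structure. Besides random wiring~\cite{ABGM14}, this includes trees~\cite{MR05,Mos16}, linear layers with sparse expanding graphs~\cite{AHJK13}, and hierarchies of sparse codes~\cite{AL23}. Closest to our model is the work of Lee and Gu~\cite{LG25}. They prove identifiability and consistency for multilayer sigmoid nets and fit them by a spectral initialization followed by a variant of EM, without a polynomial-time guarantee. There are also recent guarantees for deep models in the supervised setting~\cite{DSV23,Dan26,RDKL26}, where the learner sees labels.

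For one {\em linear} layer with dependent binary variables, exact data can be factored by exploiting the identity $h_j^2=1$, as in van der Veen~\cite{vdV97} and Kueng and Tropp~\cite{KT19}. The algorithms of Slawski et al.~\cite{SHL13} and of Jaffe et al.~\cite{JWCKN18}, the second of which allows Gaussian noise, take time exponential in the number of hidden variables in general. Robust independent component analysis~\cite{KS17} assumes independence. We know of no earlier polynomial-time algorithm for even one sigmoid layer under our assumptions.

We borrow several tools. Our first estimate of a layer is one-bit matrix completion~\cite{DPBW14}, and the outer loop resembles alternating minimization for dictionary learning~\cite{AGMM15}. Lemma~\ref{lem:fkn} is a version of the Friedgut--Kalai--Naor theorem~\cite{FKN02} for dependent bits. We round the relaxation following the sum-of-squares approach to tensor decomposition~\cite{BKS15}, using the covariance constraint and Gaussian contraction of Ma, Shi and Steurer~\cite{MSS16}, the spectral clipping of Schramm and Steurer~\cite{SS17}, and tensor power iteration~\cite{AGHKT14}.

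\section{Definitions and Results}\label{sec:defs}

The net has hidden layers $h^{(\ell)},\dots,h^{(1)}$ and an observed layer $h^{(0)}$. Here $h^{(i)}\in\{\pm1\}^{n_i}$, and $n=\sum_i n_i$. Given the layers above it, the nodes of layer $i-1$ are independent, with
\[
\E\big[h^{(i-1)}\mid h^{(i)},\dots,h^{(\ell)}\big]=\tanh\big(W_ih^{(i)}+b_i\big).
\]
Scalar functions act on vectors and matrices entrywise. We call the entries of $W_ih^{(i)}+b_i$ the {\em inputs} of the nodes. Permuting the nodes of a hidden layer and negating some of them, with the matching change of parameters, does not affect the observed distribution. We call this a {\em relabeling}.

\begin{definition}[Smooth distribution]
A distribution on $\{\pm1\}^m$ is {\em $\rho$-smooth} if it can be sampled as follows. Draw a vector from some distribution on $\{\pm1\}^m$, and then replace each coordinate, independently with probability $\rho$, by a fresh uniform sign.
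\end{definition}

A product distribution whose means lie in $[-(1-\rho),1-\rho]$ is $\rho$-smooth, and so is every mixture of such distributions. An example is the visible layer of a restricted Boltzmann machine whose visible nodes have bounded inputs, which is the top of a deep belief net.

Fix $B>0$ and $\kappa\ge1$, and put $\rho=1-\tanh B$. We make two assumptions.
\begin{description}
\item[(A1) No saturation.] The top layer is $\rho$-smooth. With probability at least $1-\delta$ over a sample, all inputs lie in $[-B,B]$.
\item[(A2) Conditioning.] For each $i$ there is $\lambda_i$ with $\lambda_i\|x\|\le\|W_ix\|\le\kappa\lambda_i\|x\|$ for all $x$.
\end{description}
The learner is given $B$, $\kappa$, the widths $n_i$ and the scales $\lambda_i$.

\begin{theorem}\label{thm:main}
There are absolute constants $C_1,C_2$ such that the following holds. Let $0<\epsilon\le1/2$ and $T=\lceil(n\kappa/(\rho\epsilon))^{C_1}\rceil$. Suppose the net satisfies (A1) with $\delta\le T^{-2}$, and (A2) with
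\begin{equation}\label{eq:lambda}
\lambda_i\ge(2\kappa/\rho)^{C_2}\sqrt{\log(n/\epsilon)}\qquad\text{for all }i.
\end{equation}
There is an algorithm that takes $T$ samples of $h^{(0)}$, runs in time polynomial in $T$, and with probability at least $1-\epsilon$ outputs the following, up to one common relabeling:
\begin{enumerate}
\item every $W_i$ and $b_i$, with Euclidean error at most $\epsilon$;
\item the exact value of every hidden node in each of the $T$ samples.
\end{enumerate}
Moreover, for each value of the top layer, the learnt net and the true net generate distributions within statistical distance $\epsilon$.
\end{theorem}

Learning the observed distribution thus reduces to learning the top layer from direct samples, which is immediate when its nodes are independent. Weights that lie on a known grid of inverse polynomial spacing are recovered exactly by rounding.

Call a net {\em $\eta$-reversible} if, for each $i\ge1$, some function of $h^{(i-1)}$ equals $h^{(i)}$ with probability at least $1-\eta$. The function need not be efficiently computable. Section~\ref{sec:lower} shows that reversibility implies~\eqref{eq:lambda}, which gives the following.

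\begin{corollary}\label{cor:rev}
For all $B$ and $\kappa$ there is $C$ such that the conclusion of Theorem~\ref{thm:main} holds for every $(\epsilon/n)^C$-reversible net that satisfies (A1) with $\delta=0$ and (A2).
\end{corollary}

\noindent{\bf Examples.}
Take $\epsilon=1/n$, a smooth top layer and zero biases. Let each $W_i$ be a stack of $r$ arbitrary square blocks, each with singular values in $[1/\kappa,1]$ and rows of $\ell_1$ norm at most $B$. Then $\delta=0$ and $\lambda_i=\sqrt r/\kappa$, so $r=O(\log n)$ suffices for constant $B$ and $\kappa$. For a fully connected example, give $W_i$ random entries $\pm(n_i\log n)^{-1/2}$ and let $n_{i-1}/n_i$ be a large multiple of $\log^2n$. By Hoeffding's inequality and standard singular value bounds~\cite{Ver18}, almost all such nets qualify, with constant $B$ and $\kappa$. Both families reach depth $\Theta(\log n/\log\log n)$.

\medskip
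The main ingredient is a theorem about linear mixtures. For a matrix $M$ with $T$ columns, write $\rms{M}=\|M\|_F/\sqrt T$. If $\hat H$ and $H$ are sign matrices, then $\rms{\hat H-H}^2$ is four times the average number of disagreements per column. Throughout, $\tau=T^{-1/4}$, and $f\lesssim g$ means $f\le(2\kappa/\rho)^Cg$ for an absolute constant $C$.

\begin{theorem}[Sign recovery]\label{thm:sign}
Let $H\in\{\pm1\}^{m\times T}$ have independent columns drawn from a $\rho$-smooth distribution, where $T\ge(2m\kappa/\rho)^{C_0}$ for a large absolute constant $C_0$. With probability $1-O(1/T)$, the matrix $H$ has the following property. Let $X$ be any matrix and $\Delta\ge\tau$ any number such that
\[
\rms{X-AH-a\one^\top}^2\le\Delta
\]
for some vector $a$ and some matrix $A$ with $\|x\|\le\|Ax\|\le\kappa\|x\|$ for all $x$. Then the randomized polynomial-time algorithm {\sc RecoverSigns}$(X,\Delta)$ returns, with probability at least $1-T^{-2}$, a sign matrix $\hat H$ with $\rms{\hat H-H}^2\lesssim\Delta$ after relabeling.
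\end{theorem}

The perturbation may depend on $H$. The linear dependence on $\Delta$ is optimal for $\Delta\le m$, because when $A=I$ and $H$ is uniform the perturbation can rerandomize $\Omega(\Delta)$ entries per column. Some assumption on the distribution is also necessary. If $(h_1,h_2,h_3)$ never equals $\pm(1,-1,1)$, then $h_1-h_2+h_3$ is another $\pm1$ variable, and it could replace $h_2$.

\medskip
\noindent{\bf Algorithmic ideas.}
The inputs of a layer, collected over all samples, form a matrix of low rank. A convex likelihood program estimates this matrix to small relative error. The error does not vanish as $T$ grows, since each sample brings its own unknown hidden vector, and we treat it as adversarial. {\sc RecoverSigns} turns the estimate into hidden values that are mostly correct.

Suppose now that only $k$ bits per sample are wrong on average. The true inputs then lie in a much smaller convex set, and solving the likelihood program over that set gives squared error of order $k\sqrt{\log T}/\lambda$, measured in the scale of the hidden layer. Theorem~\ref{thm:sign} is linear in the error at every scale. So once $\lambda$ is a large multiple of $\sqrt{\log T}$, each round halves $k$. At the end the layer is decoded exactly, and no error is passed to the next layer.

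{\sc RecoverSigns} looks for affine functions of the data that are nearly $\pm1$ valued. In a smooth distribution, such a function can depend substantially on at most one hidden node, whatever the correlations are. We give a sum-of-squares proof of this fact, which makes the search efficient.

\medskip
\noindent{\bf Conventions.}
For matrices, $\|\cdot\|$ and $\|\cdot\|_*$ are the operator and nuclear norms, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. We set $\sgn(0)=1$, and $C$ denotes an absolute constant that may change from line to line. The symbol $\poly$ denotes a quantity bounded by $(n\kappa/\rho)^{C}$. None of these constants depends on $C_1$ or $C_2$. We choose $C_1$ so large that $\poly\cdot\sqrt{(\log T)/T}\le\tau$ and $\poly\cdot\sqrt\tau\le\epsilon$ wherever such terms occur, and we choose $C_2$ last. Our convex programs can be solved to exponentially small error in polynomial time, and as usual we treat their solutions as exact. The standard facts we use are listed in Appendix~\ref{app:facts}.

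\section{Inverting a known layer}\label{sec:encoder}

Consider one layer, with hidden vector $h\in\{\pm1\}^m$, output $y$, parameters $W,b$ and scale $\lambda$. Let $\Psi$ equal $\log\cosh$ on $[-B,B]$, and extend it to a twice differentiable function on $\R$ by holding $\Psi''$ constant outside this interval. Then $\Psi'$ is odd, equals $\tanh$ on $[-B,B]$, and $\rho\le\Psi''\le1$ everywhere. Define the loss
\[
\cL_y(z)=\sum_v\big(\Psi(z_v)-y_vz_v\big),
\]
and define it in the same way for matrices. By strong convexity,
\begin{equation}\label{eq:basic}
\cL_y(z')\le\cL_y(z)\quad\Longrightarrow\quad\frac\rho2\|z'-z\|^2\le\ip{y-\Psi'(z)}{z'-z}.
\end{equation}

\begin{algorithm}[!h]
\caption{Encoder}
\begin{algorithmic}[1]
\REQUIRE a sample $y$, parameters $\hat W,\hat b$
\STATE $\hat h\leftarrow\one$, \ $k\leftarrow m$
\WHILE{$k\ge1$}
\STATE let $g\in\R^m$ minimize $\cL_y(\hat Wg+\hat b)$ subject to $\|g-\hat h\|_1\le2k$
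\STATE $\hat h\leftarrow\sgn(g)$, \ $k\leftarrow k/2$
\ENDWHILE
\RETURN $\hat h$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:encoder}
Suppose $\|\hat Wx\|\ge\lambda\|x\|/2$ for all $x$, and $h\in\{\pm1\}^m$ satisfies
\[
\big\|\hat W^\top\big(y-\Psi'(\hat Wh+\hat b)\big)\big\|_\infty\le\rho\lambda^2/64 .
\]
Then {\sc Encoder} returns $h$.
\end{lemma}

\begin{proof}
We show that $\hat h$ and $h$ always differ in at most $k$ places. This holds at the start. If it holds before an iteration, then $h$ is feasible and $\|g-h\|_1\le4k$. By~\eqref{eq:basic},
\[
\frac{\rho\lambda^2}{8}\|g-h\|^2\le4k\cdot\frac{\rho\lambda^2}{64},
\]
so $\|g-h\|^2\le k/2$. Each wrong sign of $g$ contributes at least $1$ to $\|g-h\|^2$, which proves the claim. The loop ends with $k<1$.
\end{proof}

The columns of $W$ have norm at most $\kappa\lambda$. By Hoeffding's inequality, {\sc Encoder} with the true parameters fails with probability at most $\delta+2m\exp(-\frac12(\rho\lambda/64\kappa)^2)$. In particular, the nets of Theorem~\ref{thm:main} are reversible.

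\section{Learning one layer}\label{sec:single}

Now let $W$ and $b$ be unknown. Let $H$ and $Y$ hold the hidden vectors and the outputs of the $T$ samples as columns, and put
\[
Z=WH+b\one^\top,\qquad N=Y-\Psi'(Z).
\]
We call the sample {\em regular} if it has the properties below. Section~\ref{sec:multi} shows that they hold at all layers with high probability.
\begin{enumerate}
\item[P1.] $\|Z\|_\infty\le B$.
\item[P2.] $\|N\|\le C\sqrt T$ and $\|W^\top N\|_\infty\le C\kappa\lambda\sqrt{\log T}$.
\item[P3.] All entries of $NH^\top/T$ and $N\one/T$ are at most $C\sqrt{(\log T)/T}$ in absolute value.
\item[P4.] The empirical covariance of the columns of $H$ is at least $\frac\rho2I$.
\item[P5.] $H$ has the property stated in Theorem~\ref{thm:sign}.
\end{enumerate}
Let $\bar h$ be the average column of $H$. By P4, for every matrix $M$ and vector $c$,
\begin{equation}\label{eq:cov}
\rms{MH+c\one^\top}^2\ge\frac\rho2\|M\|_F^2+\|M\bar h+c\|^2 .
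\end{equation}
With P1 this gives $\frac\rho2\lambda^2m\le B^2n$. Since $B\le1/\rho$, we have $\lambda\le\poly$. Also, P1 gives $\|b\|\le b_{\max}:=B\sqrt n+\kappa\lambda\sqrt m\le\poly$.

Given estimates $\hat W,\hat H$ and a number $k$, let $\mathcal C(\hat W,\hat H,k)$ be the convex set of all matrices $M\hat H+c\one^\top+\hat WS+L$ with
\begin{gather*}
\|M-\hat W\|_F\le\kappa\lambda\sqrt k,\qquad\|c\|\le b_{\max},\\
\|S\|_1\le2kT,\qquad\|S\|_F\le2\sqrt{kT},\qquad\|L\|_*\le2\kappa\lambda k\sqrt T .
\end{gather*}
Here $M$ corrects the weights, $S$ corrects the hidden values, and $L$ absorbs the product of the two errors. The algorithm uses a parameter $\gamma=(2\kappa/\rho)^{-C}$, with $C$ sufficiently large.

\begin{algorithm}[!h]
\caption{LearnLayer}
\begin{algorithmic}[1]
\REQUIRE the matrix $Y$
\STATE $\hat W\leftarrow0$, \ $\hat H\leftarrow$ the all-ones matrix, \ $k\leftarrow m$
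\WHILE{$\gamma k\ge\tau$}
\STATE let $\hat Z$ minimize $\cL_Y$ over $\mathcal C(\hat W,\hat H,k)$
\STATE $\hat H\leftarrow$ {\sc RecoverSigns}$(\hat Z/\lambda,\gamma k)$
\STATE let $(\hat W,\hat b)$ minimize $\rms{\hat Z-\hat W\hat H-\hat b\one^\top}$ subject to $\|\hat W\|\le\kappa\lambda$
\STATE $k\leftarrow k/2$
\ENDWHILE
\RETURN $\hat W$, $\hat b$, and the output of {\sc Encoder} on each column of $Y$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:single}
Suppose the sample is regular and $\lambda$ satisfies~\eqref{eq:lambda}. With probability $1-O(1/T)$, {\sc LearnLayer} returns $H$ exactly, and $W$ and $b$ with error at most $\poly\cdot\sqrt\tau$, up to relabeling.
\end{theorem}

\begin{proof}
There are $O(\log T)$ rounds, so we may assume that every call to {\sc RecoverSigns} on a valid input succeeds. We show that at the start of each round, after relabeling,
\begin{equation}\label{eq:inv}
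\rms{\hat H-H}^2\le4k,\qquad\|\hat W-W\|_F\le\kappa\lambda\sqrt k .
\end{equation}
This is clear for $k=m$. Relabeling preserves P1--P5, so it may change from round to round.

\step{1}{Estimate the inputs.}
We have
\[
Z=W\hat H+b\one^\top+\hat W(H-\hat H)+(W-\hat W)(H-\hat H).
\]
The entries of $H-\hat H$ lie in $\{0,\pm2\}$, and $\|PQ\|_*\le\|P\|_F\|Q\|_F$ for all matrices $P,Q$. So~\eqref{eq:inv} implies $Z\in\mathcal C(\hat W,\hat H,k)$, and~\eqref{eq:basic} gives
\[
\frac\rho2\rms{\hat Z-Z}^2\le\frac1T\ip{N}{\hat Z-Z}.
\]
Let $M,c,S,L$ represent $\hat Z$. Then $\hat Z-Z=D_1+D_2+D_3$, where
\begin{gather*}
D_1=(M-W)H+(c-b)\one^\top,\qquad D_2=W(\hat H-H+S),\\
D_3=(M-W)(\hat H-H)+(\hat W-W)S+L .
\end{gather*}
By P3, $\ip{N}{D_1}/T\le\poly\cdot\sqrt{(\log T)/T}\le\tau\le k$. Next, $\|\hat H-H+S\|_1\le4kT$ and $\|D_3\|_*\le8\kappa\lambda k\sqrt T$. So P2 gives $\ip{N}{D_2}/T\le C\kappa\lambda k\sqrt{\log T}$ and $\ip{N}{D_3}/T\le C\kappa\lambda k$. Altogether $\rms{\hat Z-Z}^2\lesssim\lambda k\sqrt{\log T}$. For large enough $C_2$, condition~\eqref{eq:lambda} turns this into
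\[
\rms{\hat Z-Z}^2\le\lambda^2\gamma k .
\]

\step{2}{Recover the signs.}
Theorem~\ref{thm:sign} applies with $A=W/\lambda$ and $\Delta=\gamma k$. After relabeling, the new $\hat H$ satisfies $\rms{\hat H-H}^2\lesssim\gamma k$.

\step{3}{Refit the weights.}
The pair $(W,b)$ is feasible in line 5, so the minimum there is at most $\rms{\hat Z-Z}+\kappa\lambda\rms{\hat H-H}$. The new $\hat W$ has norm at most $\kappa\lambda$, and the triangle inequality gives
\[
\rms{(\hat W-W)H+(\hat b-b)\one^\top}\le2\rms{\hat Z-Z}+2\kappa\lambda\rms{\hat H-H}\lesssim\lambda\sqrt{\gamma k}.
\]
By~\eqref{eq:cov}, $\|\hat W-W\|_F\lesssim\lambda\sqrt{\gamma k}$ and $\|\hat b-b\|\lesssim\lambda\sqrt{m\gamma k}$. The hidden factors in Steps 2 and 3 do not depend on $\gamma$. Hence for small enough $\gamma$, \eqref{eq:inv} holds with $k/2$ in place of $k$.

\step{4}{Decode.}
At least one round is run, since $\tau\le\gamma$ for large $C_1$. In the last round $\gamma k<2\tau$, so the final $\hat W$ and $\hat b$ have error at most $\poly\cdot\sqrt\tau$. In particular, $\|\hat Wx\|\ge\lambda\|x\|/2$. Since $\Psi'$ is $1$-Lipschitz, for each sample $(h_t,y_t)$ the vector $\hat W^\top(y_t-\Psi'(\hat Wh_t+\hat b))$ is within $\poly\cdot\sqrt\tau\le1$ of the corresponding column of $W^\top N$. By P2 and~\eqref{eq:lambda}, its entries are at most $C\kappa\lambda\sqrt{\log T}+1\le\rho\lambda^2/64$ in absolute value. Lemma~\ref{lem:encoder} completes the proof.
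\end{proof}

\section{Learning a multilayer network}\label{sec:multi}

The full algorithm runs {\sc LearnLayer} on the observed samples, then on the hidden values that it returns, and so on up to the top. The higher layers enter the analysis only through smoothness.

\begin{lemma}\label{lem:regular}
Under the hypotheses of Theorem~\ref{thm:main}, with probability $1-O(n/T)$ the sample is regular at every layer.
\end{lemma}

\begin{proof}
Consider the {\em clipped} net, in which each input is moved to the nearest point of $[-B,B]$ before $\tanh$ is applied. Couple the two nets from the top down, so that they agree until some input leaves $[-B,B]$. With probability at least $1-T\delta\ge1-1/T$, this happens in none of the $T$ samples. In that case P1 holds, the two samples coincide, and at each layer $N$ equals the matrix $Y-\E[Y\mid H]$ of the clipped net. So it suffices to prove P2--P5 for the clipped net, with this matrix as $N$.

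Given $H$, the entries of $N$ are independent, have mean zero and are bounded by $2$. Thus P2 and P3 follow from Facts F1 and F2 of Appendix~\ref{app:facts}.

Each layer below the top is a mixture of product distributions whose means are at most $\tanh B=1-\rho$ in absolute value. So every layer is $\rho$-smooth, and Theorem~\ref{thm:sign} gives P5. Conditioning on everything but the fresh signs shows that a $\rho$-smooth distribution has covariance at least $\rho I$. Applying F1 to the first and second moments then gives P4. Each property fails with probability $O(1/T)$, and there are fewer than $n$ layers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose the sample is regular at every layer. This event concerns only the true values of the nodes, so reusing the samples causes no difficulty.

Assume that layer $i-1$ has been recovered exactly, up to a signed permutation $\Pi$. The next call to {\sc LearnLayer} receives $\Pi Y$. Since $\Psi'$ is odd, this is a sample with parameters $\Pi W_i,\Pi b_i$ and noise matrix $\Pi N$, and it is regular for every $\Pi$. By Theorem~\ref{thm:single}, the call returns layer $i$ exactly, and its parameters with error $\poly\cdot\sqrt\tau\le\epsilon$. Induction on $i$ proves the two numbered claims, with total failure probability $O(n/T)\le\epsilon$.

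Finally, fix a value of the top layer. By the chain rule and F4, the Kullback--Leibler divergence between the true and the learnt distribution of the remaining layers is at most
\[
\frac12\sum_i\max_h\|(\hat W_i-W_i)h+\hat b_i-b_i\|^2\le\poly\cdot\tau .
\]
Pinsker's inequality bounds the statistical distance by $\epsilon$.
\end{proof}

\section{Sign Recovery}\label{sec:sign}

This section proves Theorem~\ref{thm:sign}. We write $\avg_t$ for the average over the $T$ samples and $\e_j$ for the standard basis vectors.

A {\em pseudo-expectation} is a linear functional $\pE$ on polynomials of degree at most $8$, with $\pE1=1$ and $\pE p^2\ge0$ for all $p$ of degree at most $4$. It satisfies a constraint $g\ge0$ if $\pE[gp^2]\ge0$, and a constraint $g=0$ if $\pE[gp]=0$, whenever these products have degree at most $8$. These conditions form a semidefinite program of polynomial size. Since $(p,q)\mapsto\pE[pq]$ is positive semidefinite, the Cauchy--Schwarz inequality holds for vectors of polynomials of degree at most $4$.

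\begin{algorithm}[!h]
\caption{RecoverSigns}
\begin{algorithmic}[1]
\REQUIRE $X$ and $\Delta$ (the numbers $m,\kappa,\rho$ are known)
\STATE Center the columns of $X$. Let $x_1,\dots,x_T\in\R^m$ be their coordinates along the top $m$ left singular vectors.
\STATE Find a pseudo-expectation in the variables $u\in\R^m$, $c\in\R$, $z\in\R^T$ that satisfies the constraints $z_t^2=1$, $c^2\le1$ and $\kappa^{-2}\le\|u\|^2\le1$, and has
\[
\kappa^{-2}I\preceq m\pE[uu^\top]\preceq I,\qquad m\avg_t\pE(z_t-\ip{u}{x_t}-c)^2\le9\Delta .
\]
\STATE Put $\Sigma=m\pE[\|u\|^2uu^\top]$, \ $w=\Sigma^{-1/2}u$, \ and $M=m\pE[(w\otimes w)(w\otimes w)^\top]$.
\STATE Lower every eigenvalue of $M$ that exceeds $1$ to $1$. Decompose the resulting $4$-tensor by Lemma~\ref{lem:tensor}, obtaining $\hat o_1,\dots,\hat o_m$.
\RETURN the matrix with entries $\hat H_{jt}=\sgn\pE[\ip{\hat o_j}{w}^3z_t]$
\end{algorithmic}
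\end{algorithm}

The analysis uses two events, E1 and E2, which are introduced where they are needed. Each has probability $1-O(1/T)$, and neither involves $X$, $A$ or $\Delta$. This is why the theorem holds for all perturbations at once.

\step{1}{Reduce to a square matrix.}
Let $X_c$ and $H_c$ be the centered matrices, so that $\rms{X_c-AH_c}\le\sqrt\Delta$. Let the columns of $P$ be the top $m$ left singular vectors of $X_c$. Since $AH_c$ has rank at most $m$, we have $\rms{(I-PP^\top)X_c}\le\sqrt\Delta$, and hence $\rms{(I-PP^\top)AH_c}\le2\sqrt\Delta$.

Write $A=UA_0$, with $U^\top U=I$ and $A_0$ square. Take the polar decomposition $P^\top U=VK$, with $V$ orthogonal and $0\preceq K\preceq I$. Then $(I-K)^2\preceq I-K^2=U^\top(I-PP^\top)U$, so
\[
\rms{(VA_0-P^\top A)H_c}=\rms{(I-K)A_0H_c}\le2\sqrt\Delta .
\]
The square matrix $VA_0$ has the same singular values as $A$. Calling it $A$ from now on, we obtain
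\[
x_t=A(h_t-\bar h)+\zeta_t,\qquad\avg_t\|\zeta_t\|^2\le9\Delta ,
\]
where $h_t$ is column $t$ of $H$ and $\bar h$ is the average column.

The program in line 2 is feasible. Indeed, choose $j$ uniformly and set $u=A^{-\top}\e_j$, $c=\bar h_j$ and $z_t=H_{jt}$. Then $m\E[uu^\top]=(AA^\top)^{-1}$ and $z_t-\ip{u}{x_t}-c=-\ip{u}{\zeta_t}$.

Now let $\pE$ be any solution. For the analysis, introduce the linear forms
\[
v=A^\top u,\qquad v_0=c-\ip{v}{\bar h},\qquad r_t=z_t-\ip{v}{h_t}-v_0 .
\]
Then $\pE$ satisfies the constraints $\kappa^{-2}\le\|v\|^2\le\kappa^2$. Since $r_t=(z_t-\ip{u}{x_t}-c)+\ip{u}{\zeta_t}$, we also have
\begin{equation}\label{eq:moments}
\kappa^{-2}I\preceq m\pE[vv^\top]\preceq\kappa^2I,\qquad m\avg_t\pE r_t^2\le36\Delta .
\end{equation}

\step{2}{Show that a nearly Boolean form depends on one node.}

\begin{lemma}\label{lem:fkn}
$m\sum_{i\ne j}\pE[v_i^2v_j^2]\lesssim\Delta$.
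\end{lemma}

The usual proof for independent bits applies hypercontractivity to $\ip{v}{h}$. That tool is unavailable for dependent bits, and we control only the second moment of $r_t$. We instead test the identity $z_t^2=1$ against a polynomial in the fresh signs that is bounded from above.

\begin{proof}
For a sample $h$, let $\xi_j$ be the fresh sign if coordinate $j$ was replaced, and $0$ otherwise. Given $h-\xi$, the nonzero entries of $\xi$ are independent uniform signs. Put $\omega_j=v_j\xi_j/\kappa$. Let $p_k=\sum_j\omega_j^k$, and let $s_k$ be the $k$th elementary symmetric polynomial in the $\omega_j$. The test polynomial is
\[
\phi=s_2-s_4 .
\]

We first bound $\phi$ from above. Newton's identities give
\[
24\phi=12p_1^2-12p_2-p_1^4+6p_1^2p_2-3p_2^2-8p_1p_3+6p_4 .
\]
Both $p_1^2p_2+2p_1p_3+p_4=\sum_j\omega_j^2(p_1+\omega_j)^2$ and $p_2^2-p_4$ are sums of squares. Moreover, $1-p_2$ equals $1-\|u\|^2$ plus a sum of squares. Therefore
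\[
24\phi\le12p_1^2-p_1^4+10p_1^2p_2+7p_2^2-12p_2\le22p_1^2-p_1^4\le121 .
\]
In each inequality the difference has degree at most $4$ and the form $\sigma_0+\sigma_1(1-\|u\|^2)$, where $\sigma_0,\sigma_1$ are sums of squares. Writing $\phi_t$ for the test polynomial of sample $t$, we conclude that $\pE[r_t^2\phi_t]\le6\pE r_t^2$.

Next, let $f=\ip{v}{h}+v_0$ and $F=(f^2-1)\phi-\frac12\phi^2$, and let $f_t,F_t$ be these polynomials for sample $t$. We have $f_t=z_t-r_t$. The constraint $z_t^2=1$ and the inequality $\pE(2z_tr_t+\phi_t)^2\ge0$ give
\begin{equation}\label{eq:Fupper}
\pE F_t=\pE\big[-2z_tr_t\phi_t-\tfrac12\phi_t^2\big]+\pE[r_t^2\phi_t]\le8\pE r_t^2 .
\end{equation}

We now compute the mean of $F$ over the sample, as a polynomial in $(v,v_0)$. Write $f=f_0+\kappa p_1$, where $f_0=\ip{v}{h-\xi}+v_0$. Then
\[
f^2-1=(f_0^2-1+\kappa^2p_2)+2\kappa f_0p_1+2\kappa^2s_2 .
\]
Given $h-\xi$, these three terms are homogeneous multilinear polynomials in the fresh signs, of degrees $0$, $1$ and $2$, and $s_4$ is one of degree $4$. Different degrees are orthogonal. So $\E[(f^2-1)\phi]=2\kappa^2q$ and $\E\phi^2=q+q'$, where
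\[
q=\E s_2^2=\frac{\rho^2}{\kappa^4}\sum_{i<j}v_i^2v_j^2,\qquad q'=\E s_4^2=\frac{\rho^4}{\kappa^8}\sum_{i<j<k<l}v_i^2v_j^2v_k^2v_l^2 .
\]
The polynomial $q\|v\|^4/\kappa^4-q'$ has nonnegative coefficients in the squares $v_j^2$. With the constraint $\|v\|^2\le\kappa^2$, this gives $\pE q'\le\pE q$. Hence
\begin{equation}\label{eq:Flower}
\pE[\E F]\ge(2\kappa^2-1)\pE q\ge\pE q .
\end{equation}

As polynomials in $(v,v_0)$, the $F_t$ are independent copies of $F$. They have at most $(m+2)^8$ coefficients, each bounded by an absolute constant. Let E1 be the event that every coefficient of $\avg_tF_t-\E F$ is at most $C\sqrt{(\log T)/T}$ in absolute value. By F1 it has probability $1-O(1/T)$. The constraints on $u$ and $c$ bound the pseudo-expectation of each monomial in $(v,v_0)$ by $(2m\kappa)^C$ in absolute value. So on E1, for large $C_0$,
\[
\big|\pE[\avg_tF_t-\E F]\big|\le\tau/m .
\]
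Combining this with~\eqref{eq:moments}, \eqref{eq:Fupper} and~\eqref{eq:Flower} gives $m\pE q\le288\Delta+\tau\le289\Delta$.
\end{proof}

\step{3}{Find the coordinate directions.}
We use the following lemma, which is proved in Appendix~\ref{app:tensor}.

\begin{lemma}\label{lem:tensor}
Suppose we are given a $4$-tensor $\cT$ and a number $\Delta>0$ such that $\|\cT-\sum_jo_j^{\otimes4}\|_F^2\le\Delta$ for some orthonormal basis $o_1,\dots,o_m$ of $\R^m$. With probability at least $1-\eta$, and in time polynomial in $m$, $\log(2+1/\Delta)$ and $\log(1/\eta)$, we can find unit vectors $\hat o_1,\dots,\hat o_m$ with $\sum_j\|\hat o_j-o_j\|^2\le C\Delta$, up to order and signs.
\end{lemma}

\begin{lemma}\label{lem:directions}
Suppose the decomposition in line 4 succeeds. After relabeling, each $\ip{\hat o_j}{w}$ is a positive multiple of $\ip{\e_j+d_j}{v}$, for vectors $d_j$ with $\sum_j\|d_j\|^2\lesssim\Delta$.
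\end{lemma}

\begin{proof}
The constraints give $\kappa^{-4}I\preceq\Sigma\preceq I$. Let $G=A^\top\Sigma A=m\pE[\|u\|^2vv^\top]$, and let $D$ be its diagonal part. Both matrices have eigenvalues in $[\kappa^{-4},\kappa^2]$.

We claim that $\|G-D\|_F^2\lesssim\Delta$. Put $v'=A^{-1}u$, so that $\|u\|^2=\ip{v}{v'}$ and $\pE$ satisfies $\|v'\|^2\le1$. For a matrix $Q$ with zero diagonal and $\|Q\|_F=1$,
\[
\|u\|^2\,v^\top Qv=\sum_{i\ne k}v_iv_k\,\big(v_k'(Qv)_i+Q_{ik}v_iv_i'\big).
\]
The squares of the factors in parentheses have total pseudo-expectation at most
\[
2\pE\|Qv\|^2+2\sum_{i,k}Q_{ik}^2\pE v_i^2\le4\kappa^2/m .
\]
Cauchy--Schwarz and Lemma~\ref{lem:fkn} now give $\ip{G}{Q}\lesssim\sqrt\Delta$, which proves the claim. By F6, the matrix $R=G^{-1/2}-D^{-1/2}$ also has $\|R\|_F^2\lesssim\Delta$.

The matrix $O=\Sigma^{-1/2}A^{-\top}G^{1/2}$ is orthogonal. Let $o_j$ be its columns, and write $w$ and $M$ in this basis, so that $w_j=\ip{o_j}{w}$. In these coordinates $w=G^{-1/2}v=w^0+Rv$, where $w^0=D^{-1/2}v$, and
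\[
w\otimes w=w^0\otimes w^0+Rv\otimes w+w^0\otimes Rv .
\]
Apply Lemma~\ref{lem:fkn} to the first term. For the other two, use the constraints $\|w\|^2,\|w^0\|^2\lesssim1$ and the bound $m\pE\|Rv\|^2\le\kappa^2\|R\|_F^2$. This gives
\begin{equation}\label{eq:woff}
m\sum_{i\ne j}\pE[w_i^2w_j^2]\lesssim\Delta .
\end{equation}

For every $Q$ with $\|Q\|_F=1$ we have $m\pE(w^\top Qw)^2\le m\pE[\|w\|^2\|Qw\|^2]\lesssim1$. So $\|M\|\lesssim1$. Let $P_0=\sum_j(o_j\otimes o_j)(o_j\otimes o_j)^\top$, which is the tensor $\sum_jo_j^{\otimes4}$ written as a matrix. The left side of~\eqref{eq:woff} equals $\tr((I-P_0)M)$. As $M$ is positive semidefinite,
\[
\|(I-P_0)M\|_F^2\le\|M\|\tr((I-P_0)M)\lesssim\Delta .
\]
This bounds the sum of squares of the entries $m\pE[w_iw_jw_kw_l]$ with $i\ne j$. By symmetry the same bound holds for $i\ne k$ and for $i\ne l$. Therefore $\|M-M_0\|_F^2\lesssim\Delta$, where
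\[
M_0=\sum_j\pi_j(o_j\otimes o_j)(o_j\otimes o_j)^\top,\qquad\pi_j=m\pE w_j^4\ge0 .
\]

Since $\Sigma\preceq I$, we have $m\pE[w_j^2\|w\|^2]\ge m\pE[w_j^2\|u\|^2]=1$. So~\eqref{eq:woff} gives $\sum_j\max(1-\pi_j,0)\lesssim\Delta$. Let $\chi(x)=\min(x,1)$ act on eigenvalues. By F6,
\[
\|\chi(M)-P_0\|_F\le\|M-M_0\|_F+\|\chi(M_0)-P_0\|_F\lesssim\sqrt\Delta .
\]
Line 4 applies Lemma~\ref{lem:tensor} to $\chi(M)$, with this error bound and $\eta=T^{-2}$. After relabeling, $\sum_j\|\hat o_j-o_j\|^2\lesssim\Delta$. Finally, $\ip{\hat o_j}{w}=\ip{G^{-1/2}O^\top\hat o_j}{v}$, and
\[
G^{-1/2}O^\top\hat o_j=D_{jj}^{-1/2}\e_j+R\e_j+G^{-1/2}O^\top(\hat o_j-o_j).
\]
Take $d_j$ to be $D_{jj}^{1/2}$ times the sum of the last two terms.
\end{proof}

\step{4}{Read off the signs.}
It is not enough to threshold $\ip{\e_j+d_j}{h_t}$. When the nodes are correlated, $\ip{d_j}{h_t}$ can be of order $\sqrt m\,\|d_j\|$. The cubic formula in line 5 avoids this loss.

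Put $\beta_j=m\pE v_j^4\le\kappa^4$ and $\beta=\kappa^{-4}/2$. Let $l_j=\ip{\e_j+d_j}{v}$. The output $\hat H_{jt}$ is the sign of
\begin{equation}\label{eq:readout}
m\pE[l_j^3z_t]=\beta_jH_{jt}+m\pE[(l_j^3-v_j^3)z_t]+m\pE[v_j^3r_t]+\Gamma_j(h_t),
\end{equation}
where $\Gamma_j(h)=m\pE[v_j^3(\ip{v}{h}+v_0-v_jh_j)]$. The sign is correct if $\beta_j\ge\beta$ and each of the last three terms is at most $\beta/4$ in absolute value. We bound how often each of these conditions fails.

{\em The main term.} We have $m\pE[v_j^2\|v\|^2]\ge\kappa^{-4}=2\beta$. By Lemma~\ref{lem:fkn}, the number of indices with $\beta_j<\beta$ is $\lesssim\Delta$.

{\em The second term.} Write $l_j^3-v_j^3=\ip{d_j}{v}(l_j^2+l_jv_j+v_j^2)$. If $\|d_j\|\le1$, then Cauchy--Schwarz, the constraints and~\eqref{eq:moments} bound this term by
\[
\big(m\pE\ip{d_j}{v}^2\big)^{1/2}\big(m\pE(l_j^2+l_jv_j+v_j^2)^2\big)^{1/2}\lesssim\|d_j\|
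\]
for every $t$. By Lemma~\ref{lem:directions}, the number of indices $j$ for which it ever exceeds $\beta/4$ is $\lesssim\Delta$.

{\em The third term.} Define a seminorm on affine forms by $\|p\|_j=(m\pE[v_j^2p^2])^{1/2}$, and let $\theta_j=\avg_t\|r_t\|_j^2$. By~\eqref{eq:moments}, $\sum_j\theta_j\le36\kappa^2\Delta$. Cauchy--Schwarz gives $|m\pE[v_j^3r_t]|\le\kappa^2\|r_t\|_j$. So this term exceeds $\beta/4$ on a fraction $\lesssim\theta_j$ of the samples.

{\em The last term.} Consider the quadratic polynomial in $h$ given by
\[
\Phi_j(h)=\|\ip{v}{h}+v_0\|_j^2-\|1\|_j^2 ,
\]
and let $\mathcal A_j=\{h:|\Phi_j(h)|>\beta/2\}$. Since $\|z_t\|_j=\|1\|_j\le\kappa$, the triangle inequality gives $|\Phi_j(h_t)|\le\|r_t\|_j(2\kappa+\|r_t\|_j)$. Hence $\mathcal A_j$ contains a fraction $\lesssim\theta_j$ of the samples.

Let $h^{\oplus j}$ be $h$ with coordinate $j$ negated. Expanding the squares shows that
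\[
|\Phi_j(h)-\Phi_j(h^{\oplus j})|=4|\Gamma_j(h)| .
\]
So if $|\Gamma_j(h)|>\beta/4$, then $h$ or $h^{\oplus j}$ lies in $\mathcal A_j$. In a $\rho$-smooth distribution, negating one coordinate changes the probability of a point by a factor of at most $2/\rho$. For a fresh sample $h$, it follows that
\[
\Pr\big[|\Gamma_j(h)|>\beta/4\big]\le(1+2/\rho)\Pr[h\in\mathcal A_j].
\]

Let E2 be the event that, for every polynomial $p$ of degree at most $2$, the empirical frequency of the set $\{h:|p(h)|>1\}$ is within $\tau/m$ of its probability. Such a set is a disjoint union of two halfspaces in at most $(m+1)^2$ monomials. So by F3, E2 has probability $1-O(1/T)$. Applying E2 to both sides of the last inequality shows that $|\Gamma_j(h_t)|>\beta/4$ on a fraction $\lesssim\theta_j+\tau/m$ of the samples.

Summing the four contributions over $j$, the average number of wrong signs per sample is $\lesssim\Delta+\sum_j\theta_j+\tau\lesssim\Delta$. This proves Theorem~\ref{thm:sign}. \qed

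\section{Reversibility forces large singular values}\label{sec:lower}

We now show that condition~\eqref{eq:lambda} is necessary, up to its constant, for recovering the hidden values with polynomially small error. This is so even if the weights are known and computation is unlimited.

\begin{lemma}\label{lem:lower}
Let $h$ be $\rho$-smooth, and let $y$ be generated from $h$ by a sigmoid layer with weight matrix $W$. If some function of $y$ equals $h$ with probability at least $1-\eta$, then $\|W\e_j\|^2\ge\frac12\log(\rho/4\eta)$ for every $j$.
\end{lemma}

\begin{proof}
With probability $\rho$, coordinate $j$ is a fresh uniform sign. Condition on this event and on the other coordinates. The two values of $h_j$ give input vectors that differ by $2W\e_j$. By F4, the two distributions of $y$ have divergence at most $2\|W\e_j\|^2$, and every guess for $h_j$ errs with probability at least $\frac14\exp(-2\|W\e_j\|^2)$. Therefore $\eta\ge\frac\rho4\exp(-2\|W\e_j\|^2)$.
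\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rev}]
When $\delta=0$, every layer is $\rho$-smooth. Lemma~\ref{lem:lower} and (A2) give $\kappa^2\lambda_i^2\ge\frac12\log(\rho/4\eta)$. For $\eta=(\epsilon/n)^C$, with $C$ large in terms of $B$ and $\kappa$, this implies~\eqref{eq:lambda}.
\end{proof}

The lemma also explains the shape of our nets. When $\delta=0$, the total variance of the inputs to layer $i-1$ lies between $\rho\|W_i\|_F^2$ and $B^2n_{i-1}$. So every $\eta$-reversible net, well conditioned or not, has
\[
\frac{n_{i-1}}{n_i}\ge\frac{\rho}{2B^2}\log\frac{\rho}{4\eta}.
\]
For constant $B$ and inverse polynomial $\eta$, the first example of Section~\ref{sec:defs} matches this growth up to a constant factor.

\section{Conclusions}

For sigmoid belief nets, layerwise learning needs neither random weights nor sparsity. If the nodes are unsaturated and the weights are well conditioned, then any net whose layers can be inverted at all can be learnt in polynomial time. The noise in the nodes takes over the role that random wiring played in~\cite{ABGM14}: it identifies the hidden nodes, whatever dependence the higher layers create.

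Three questions remain. The first concerns nets that widen by only a constant factor per layer, where Lemma~\ref{lem:lower} rules out exact decoding and errors must be controlled across layers. The second is whether the bound on the condition number can be dropped, keeping only a lower bound on the least singular value. The third is whether a practical method, such as gradient descent, can replace the semidefinite program.

\appendix

\section{Orthogonal tensors with Frobenius error}\label{app:tensor}

We prove Lemma~\ref{lem:tensor}. The ingredients come from~\cite{AGHKT14,MSS16,SS17}. We give the full argument because we need the total error to be linear in $\Delta$ at every scale.

Let $\cT_0=\sum_jo_j^{\otimes4}$. Consider the convex set of symmetric tensors whose $m\times m^3$ flattening has operator norm at most $1$. It contains $\cT_0$. Replace $\cT$ by its Euclidean projection onto this set, which does not increase its distance from $\cT_0$. Now $\cT$ and $\cT_0$ are both at most $1$ in absolute value on any four unit vectors.

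Put $\cE=\cT-\cT_0$ and $\epsilon_j=\|\cE(o_j,\cdot,\cdot,\cdot)\|_F$, so that $\sum_j\epsilon_j^2\le\Delta$. Call $j$ {\em good} if $\epsilon_j\le10^{-5}$. All but $O(\Delta)$ indices are good.

\paragraph{Starting points.}
Let $\Xi$ be an $m\times m$ matrix of independent standard Gaussians, and let $\cT(\Xi)=\sum_{a,b}\Xi_{ab}\cT_{ab}$, where the symmetric matrices $\cT_{ab}$ are the slices of $\cT$. The bound on the flattening says that $\sum_{a,b}\cT_{ab}^2\preceq I$. By F5, $\E\|\cT(\Xi)\|\le\sigma:=\sqrt{2\log(2m)}$.

Fix a good $j$ and write $\Xi=g\,o_jo_j^\top+\Xi'$, where $g$ is a standard Gaussian independent of $\Xi'$. Jensen's inequality gives $\E\|\cT(\Xi')\|\le\sigma$. So with probability at least $(2m)^{-C}$, both $g\ge20\sigma$ and $\|\cT(\Xi')\|\le2\sigma$. In that case $\|\cT(\Xi)/g-o_jo_j^\top\|\le0.11$. The top eigenvalue of $\cT(\Xi)/g$ is then at least $0.89$, and the part of its unit eigenvector orthogonal to $o_j$ has norm at most $0.11/0.89$. This eigenvector is within $0.3$ of $\pm o_j$.

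We take the top eigenvectors from polynomially many independent trials. With probability $1-\eta$, every good $j$ has a starting point within $0.3$ of $\pm o_j$.

\paragraph{Refinement.}
Let $\Lambda(x)$ be the vector $\cT(x,x,x,\cdot)$ scaled to unit length; a trial is discarded if this vector is zero. Suppose $j$ is good and $x$ is a unit vector with $d=\|x-o_j\|\le0.3$. Write $x=\alpha o_j+p$ with $p\perp o_j$. Then $\alpha^3\ge0.87$ and $\|p\|\le d$. Since $\cT_0(o_j,p,\cdot,\cdot)=0$, expanding gives
\[
\|\cT(x,x,x,\cdot)-\alpha^3o_j\|\le d^3+(1+3d+3d^2)\epsilon_j .
\]
Using $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|b\|$, we obtain $\|\Lambda(x)-o_j\|\le d/2+5\epsilon_j$. So after $s$ iterations the distance is at most $\delta_j:=2^{-s}+10\epsilon_j$. The same holds for $-o_j$. Choose $s$ with $2^{-s}\le10^{-4}$ and $m4^{-s}\le\Delta$. Then $\delta_j\le2\cdot10^{-4}$ for good $j$, and $\sum_j\delta_j^2=O(\Delta)$.

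From each starting point, run $s$ iterations to get $x'$, and $s$ more to get $x$. Call $x$ a {\em candidate} if $\|x-x'\|\le0.01$ and $\cT(x,x,x,x)\ge0.99$. Every good $j$ has a candidate within $\delta_j$ of $\pm o_j$, since such a vector has value at least $1-\epsilon_j-4\delta_j$. Conversely, if a candidate is within $0.25$ of $\pm o_j$ for a good $j$, then its $x'$ is within $0.3$, so the candidate is within $\delta_j$.

\paragraph{Selection.}
Go through the candidates in any order. Keep one if its projection onto the span of those already kept has norm at most $10^{-3}$. The kept vectors are linearly independent, and for each $j$ at most one of them is within $0.25$ of $\pm o_j$. Let $J$ be the set of good indices that have such a vector.

We claim that only $O(\Delta)$ other vectors are kept. There are $O(\Delta)$ within $0.25$ of $\pm o_j$ for an index that is not good. Any remaining kept vector $x$ satisfies $\cT_0(x,x,x,x)\le\max_j\ip{x}{o_j}^2\le0.94$, and so $\cE(x,x,x,x)\ge0.05$. Its Gram--Schmidt vector $\tilde x$ is within $0.002$ of $x$. Hence
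\[
\cE(\tilde x,\tilde x,\tilde x,\tilde x)\ge0.05-8\cdot0.002>0.03 .
\]
The tensors $\tilde x^{\otimes4}$ are orthonormal, so Bessel's inequality proves the claim.

Let $P$ be the projection onto the span of all kept vectors. Then
\[
\sum_{j\notin J}\|Po_j\|^2=\operatorname{rank}P-\sum_{j\in J}\|Po_j\|^2\le|J|+O(\Delta)-\sum_{j\in J}(1-\delta_j^2)=O(\Delta).
\]
If a good $j$ is not in $J$, its candidate was rejected, and so $\|Po_j\|\ge10^{-3}-\delta_j\ge8\cdot10^{-4}$. It follows that $m-|J|=O(\Delta)$.

Pad the kept vectors with arbitrary unit vectors until there are $m$. The indices in $J$ contribute at most $\sum_j\delta_j^2=O(\Delta)$ to the total squared error. Each of the other $O(\Delta)$ indices contributes at most $4$. \qed

\section{Standard facts}\label{app:facts}

Facts F1--F3 can be found in~\cite{Ver18}. For F3, combine the bound on the expected supremum with the bounded differences inequality.

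\begin{enumerate}
\item[F1.] (Hoeffding.) If $X_1,X_2,\dots$ are independent, have mean zero, and each lies in an interval of length $2$, then $\Pr[|\sum_ia_iX_i|>t\|a\|]\le2e^{-t^2/2}$.

\item[F2.] Let $N$ have $T$ columns and at most $T$ rows, with independent mean-zero entries bounded by $2$. Then $\|N\|\le C\sqrt T$ with probability at least $1-2e^{-T}$.

\item[F3.] Given $T$ independent samples from any distribution on $\R^d$, with probability at least $1-1/T$ the empirical frequency of every halfspace is within $C\sqrt{(d+\log T)/T}$ of its probability.

\item[F4.] The product distributions on signs with means $\tanh z$ and $\tanh z'$ have Kullback--Leibler divergence at most $\frac12\|z-z'\|^2$. Indeed, this divergence is a Bregman divergence of $\sum_v\log\cosh z_v$, and $(\log\cosh)''\le1$. Also, a test between two equally likely distributions with divergence $D$ errs with probability at least $\frac14e^{-D}$~\cite[Section~2.4]{Tsy09}.

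\item[F5.] If $M_1,M_2,\dots$ are symmetric $m\times m$ matrices and $g_1,g_2,\dots$ are independent standard Gaussians, then $\E\|\sum_ig_iM_i\|\le(2\log(2m)\|\sum_iM_i^2\|)^{1/2}$~\cite[Theorem~4.1.1]{Tro15}.

\item[F6.] Let $M,M'$ be symmetric, and let $\chi$ be $L$-Lipschitz on an interval containing their eigenvalues. With $\chi$ acting on eigenvalues, $\|\chi(M)-\chi(M')\|_F\le L\|M-M'\|_F$. To see this, take eigenpairs $(\mu_i,a_i)$ of $M$ and $(\mu_j',a_j')$ of $M'$. The squared left side equals $\sum_{i,j}(\chi(\mu_i)-\chi(\mu'_j))^2\ip{a_i}{a'_j}^2$, and the same formula with $\chi$ the identity gives $\|M-M'\|_F^2$.
\end{enumerate}

\end{document}
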